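# Well-rounding convex bodies by simplices with a blow up factor of order √(n log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subseteq\mathbb R^n$ be a convex body given by a weak membership oracle and a certificate. We describe a randomized polynomial time algorithm that, with high probability, finds a simplex $\Delta\subseteq K$ with the following property. For every $0<\varepsilon\le 1/4$, the blow up of $\Delta$ from its center of gravity by a factor
$$O\Big(\sqrt{n\log(n/\varepsilon)}+\log n\cdot\log(n/\varepsilon)\Big)$$
misses at most an $\varepsilon$-fraction of the volume of $K$. Neither $\Delta$ nor the running time depends on $\varepsilon$. For $\exp(-n/\log^2n)\le\varepsilon\le1/4$ the factor is optimal up to an absolute constant, even as an existence statement. Deterministic algorithms with polynomially many oracle calls need a factor of order $n$ already for $\varepsilon=1/8$.

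## 1. Introduction

To round a convex body is to find a simple set inside it, a moderate enlargement of which contains the body, or at least nearly all of its volume. This is the usual first step in sampling and volume computation. We study how small the enlargement can be when the simple set is a simplex.

We begin with notation. Throughout, $n\ge2$, $B$ is the Euclidean unit ball, and $c,C$ are positive absolute constants that may change from line to line. For a simplex $\Delta$, let $\lambda*\Delta$ be its blow up by the factor $\lambda$ from its center of gravity.

A convex body $K\subseteq\mathbb R^n$ is given as in [10, 12]. We have a *weak membership oracle* (WMO), which decides whether $x\in K$ and may err only if $x$ is within a prescribed distance of $\partial K$. We also have a *certificate*, consisting of two concentric balls, one inside $K$ and one containing $K$. The size $\langle K\rangle$ is the encoding length of the certificate.

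A simplex $\Delta\subseteq K$ of maximal volume satisfies $K\subseteq(n+2)*\Delta$ (cf. [10, Theorem 1.2]), and for the ball no factor below $n$ gives complete containment. Faigle, Gademann and Kern turned the maximal volume argument into the following result.

**Theorem 1.1** (Faigle, Gademann and Kern [10]). *Given $K$ and $\varepsilon>0$, a randomized algorithm finds, in time polynomial in $\langle K\rangle$ and $1/\varepsilon$, a simplex $\Delta$ that with probability at least $1-\varepsilon$ satisfies*
$$\Delta\subseteq K\qquad\text{and}\qquad \operatorname{vol}(K\setminus(n+3)*\Delta)\le\varepsilon\operatorname{vol}K .$$

Later rounding algorithms, such as that of Kannan, Lovász and Simonovits [14], compute an approximately isotropic position. Recent work on this position shows that giving up a little volume changes the geometry considerably. Bizeul and Klartag [5] proved that a polylogarithmic dilate of any isotropic body contains 99% of any other. Their estimate for the spherical mean of the gauge of an isotropic body was improved by Bizeul [4] to the optimal $C\sqrt{(\log n)/n}$. Brazitikos [6] found the optimal bound for the mean width of the $L_p$-centroid bodies.

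These are the closest results we know of. Put $p=\log(n/\varepsilon)$. A routine application of [4] and [6] to a randomly rotated regular simplex gives the blow up factor
$$C\big(\sqrt{np\log n}+p\log n\big),\tag{1.1}$$
which has order $\sqrt n\,\log n$ for fixed $\varepsilon$. The factor $\sqrt{\log n}$ in the first term comes from the use of random rotations. A randomly rotated regular simplex fits into the isotropic cube only when its circumradius is $O(\sqrt{n/\log n})$.

We remove this factor by adapting the simplex to $K$.

**Theorem 1.2.** *There is a randomized algorithm with the following property. Given $K\subseteq\mathbb R^n$ by a WMO with certificate, and $0<\delta<1/2$, it runs in time polynomial in $\langle K\rangle$ and $\log(1/\delta)$. With probability at least $1-\delta$ it returns a simplex $\Delta\subseteq K$ such that, simultaneously for all $0<\varepsilon\le1/4$,*
$$\operatorname{vol}(K\setminus\lambda_\varepsilon*\Delta)\le\varepsilon\operatorname{vol}K,\qquad \lambda_\varepsilon=C\Big(\sqrt{n\log(n/\varepsilon)}+\log n\cdot\log(n/\varepsilon)\Big).$$
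*If $\varepsilon\ge\exp(-n/\log^2n)$, then $\lambda_\varepsilon=O(\sqrt{n\log(n/\varepsilon)})$.*

The ball shows that the last bound cannot be improved, whatever center is used for the blow up.

**Theorem 1.3.** *Let $\Delta\subseteq B$ be a simplex, $\lambda>0$ and $0<\varepsilon\le1/4$. If some translate of $\lambda\Delta$ misses at most an $\varepsilon$-fraction of the volume of $B$, then*
$$\lambda\ge c\min\big\{n,\sqrt{n\log(n/\varepsilon)}\big\}.$$

Thus for $\exp(-n/\log^2n)\le\varepsilon\le1/4$ the best blow up factor valid for all convex bodies has order exactly $\sqrt{n\log(n/\varepsilon)}$, and it is attained in polynomial time. For constant or inverse polynomial $\varepsilon$ this order is $\sqrt{n\log n}$. For $\varepsilon<\exp(-n/\log^2 n)$, Theorems 1.2 and 1.3 and the bound $n+2$ determine the best factor within $O(\sqrt{\log n})$. We do not close this remaining gap.

Random choices are essential in Theorem 1.2.

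**Theorem 1.4.** *Suppose that a deterministic algorithm, given any $K$ with certificate $B\subseteq K\subseteq nB$, makes at most $m\ge2$ calls to the WMO and returns a simplex $\Delta\subseteq K$ with $\operatorname{vol}(K\setminus\lambda*\Delta)\le\frac18\operatorname{vol}K$. Then $\lambda\ge cn\sqrt{\log n/\log m}$. In particular, $\lambda=\Omega(n)$ if $m$ is polynomial in $n$.*

Section 2 collects the results we quote. Section 3 shows that every $k$-dimensional subspace contains many vectors of length about $\sqrt k$ that lie in $K\cap-K$ and define linear functionals with small moments on $K$. Section 4 shows how to find such a vector. This yields an orthogonal basis whose last members are short. In Section 5 we spread their effect over all facets of a simplex and obtain Theorem 1.2. The lower bounds are proved in Section 6.

## 2. Nearly isotropic bodies

Let $X$ be uniformly distributed in $K$, with mean $b$ and covariance matrix $\Sigma$. For a random variable $Z$ write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. A random vector is *isotropic* if it has mean $0$ and covariance matrix $I$.

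**Definition.** $K$ is *nearly isotropic* if $|b|\le\frac14$ and $\frac12I\preceq\Sigma\preceq2I$.

By [13], $B\subseteq\Sigma^{-1/2}(K-b)\subseteq(n+1)B$. Hence a nearly isotropic body satisfies
$$\tfrac14B\subseteq K\subseteq3nB\qquad\text{and}\qquad\tfrac12(K-b)\subseteq K.\tag{2.1}$$
The last inclusion holds because $-b\in K$.

Define
$$\Lambda(\theta)=\log\mathbb E\,e^{\langle\theta,X\rangle},\qquad\Lambda^*(y)=\sup_\theta\,\big(\langle\theta,y\rangle-\Lambda(\theta)\big).$$
Let $\mu_\theta$ be the probability measure on $K$ with density proportional to $e^{\langle\theta,x\rangle}$. The function $\Lambda$ is smooth and convex. Its first three derivatives at $\theta$ are the mean, the covariance matrix and the third central moments of $\mu_\theta$.

The map $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^n$ onto $\operatorname{int}K$ (cf. [15, Lemma 3.4]), with inverse $\nabla\Lambda^*$. The function $\Lambda^*$ is nonnegative, convex and lower semicontinuous. It is smooth on $\operatorname{int}K$ and equals $+\infty$ elsewhere.

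We use three standard subroutines, with the random walks run in finite precision as usual.

**Theorem 2.1.** *Let $K$ be given by a WMO with certificate. Each of the following tasks takes time polynomial in the size of its input and in $\log(1/\delta)$.*

(a) ([14]) *Find a rational affine bijection that, with probability at least $1-\delta$, makes $K$ nearly isotropic.*

(b) ([1, 17]) *For nearly isotropic $K$ and rational $\theta$ with $|\theta|\le2\sqrt n$, find $z$ such that $|z-\nabla\Lambda(\theta)|\le1/(4n)$ with probability at least $1-\delta$.*

(c) (Weak separation, [12, Sections 4.3 and 4.4]) *For rational $y$ and $\eta>0$, either assert correctly that $y\in K+\eta B$, or find $u$ with $\max_i|u_i|=1$ such that $\langle u,w\rangle\le\langle u,y\rangle+\eta$ whenever $w+\eta B\subseteq K$.*

For (b), one averages polynomially many approximate samples from the log-concave measure $\mu_\theta$. Since $K\subseteq3nB$, inverse polynomial accuracy in total variation suffices, and Hoeffding's inequality gives the error bound.

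For a convex body $A$ in a $k$-dimensional Euclidean space, let $\operatorname{vrad}A$ be the radius of the $k$-dimensional ball with the same volume. For symmetric $A$ with polar $A^\circ$, the Bourgain–Milman inequality (cf. [2]) says that
$$\operatorname{vrad}A\cdot\operatorname{vrad}A^\circ\ge c.\tag{2.2}$$
A centered log-concave random variable $Z$ satisfies (cf. [7])
$$\|Z\|_q\le C\,(q/p)\,\|Z\|_p\qquad(1\le p\le q).\tag{2.3}$$

Finally, we rely on two recent theorems.

**Theorem 2.2** (Klartag and Lehec [15, Theorem 1.1]). *There is an absolute constant $\sigma$ such that $\operatorname{Var}|Y|^2\le\sigma^2k$ for every $k$ and every isotropic log-concave random vector $Y$ in $\mathbb R^k$.*

**Theorem 2.3** (Giannopoulos, Pafis and Tziotziou [11, Theorem 3.2], building on Letwin and Mikulincer [16]). *Let $Y$ be a centered random vector in $\mathbb R^k$ with a log-concave density. The symmetric convex body $\Psi$ with support function*
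$$h_\Psi(x)=\sup_{1\le p\le k}\|\langle x,Y\rangle\|_p/\sqrt p$$
*satisfies $\operatorname{vrad}\Psi\le C(\det\operatorname{Cov}Y)^{1/(2k)}$.*

## 3. Central sections

Fix a subspace $E\subseteq\mathbb R^n$ of dimension $k\ge1$. Volumes and polars of subsets of $E$ are taken in $E$.

We first bound the volume of $K\cap-K\cap E\cap\sqrt kB$ from below. For $K\cap E$ itself, such a bound also follows from Brazitikos' estimate for the first Dirichlet eigenvalue of sections [6, Theorem 5.7] and the Faber–Krahn inequality. We give a direct proof of the form we need. It adapts the argument by which Eldan and Klartag [8] derived volume estimates from thin-shell bounds.

In the next two lemmas we assume that $b=0$ and $\Sigma\succeq\frac12I$. Define
$$F(x)=\Lambda^*(x)+\Lambda^*(-x)+|x|^2\qquad(x\in E).$$
This function is even and convex, and $F(0)=0$. It is finite and smooth on $\Omega=E\cap\operatorname{int}(K\cap-K)$, and infinite on the rest of $E$. Let $\nabla F$ and $H$ be its gradient and Hessian within $E$.

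**Lemma 3.1.** *For $x\in\Omega$ and $h\in E$,*
$$|\partial_h\log\det H(x)|\le2\sigma\sqrt k\,\langle H(x)h,h\rangle^{1/2}.$$

**Proof.** Let $U:E\to\mathbb R^n$ be the inclusion map, and let $A_\pm$ be the covariance matrix of the measure $\mu_\theta$ with mean $\pm x$. Then
$$H=U^T\big(A_+^{-1}+A_-^{-1}+2I\big)U,\qquad\partial_h\log\det H=\operatorname{tr}(H^{-1}\partial_hH).$$
We bound the contribution of $A=A_+$ to this trace. The contribution of $A_-$ is treated in the same way.

Let $Z$ have the law $\mu_\theta$ with mean $x$. The vector $Y=A^{-1/2}(Z-x)$ is isotropic and log-concave. Since $\partial_h\theta=A^{-1}h$,
$$\partial_h(A^{-1})=-A^{-1}(\partial_hA)A^{-1}=-A^{-1/2}\,\mathbb E\big[\langle Y,A^{-1/2}h\rangle\,YY^T\big]\,A^{-1/2}.$$
The contribution is therefore
$$-\mathbb E\big[\langle Y,A^{-1/2}h\rangle\,\langle WY,Y\rangle\big],\qquad W=A^{-1/2}UH^{-1}U^TA^{-1/2}.\tag{3.1}$$

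The matrix $W$ has rank $k$. Its nonzero eigenvalues are those of $H^{-1/2}U^TA^{-1}UH^{-1/2}\preceq I$. Denote them by $1\ge w_1\ge\dots\ge w_k$, and put $w_{k+1}=0$. Then $W=\sum_{j\le k}(w_j-w_{j+1})\Pi_j$, where $\Pi_j$ is an orthogonal projection of rank $j$. Each $\Pi_jY$ is isotropic and log-concave in the range of $\Pi_j$. Theorem 2.2 and the triangle inequality give
$$\big(\operatorname{Var}\langle WY,Y\rangle\big)^{1/2}\le\sum_{j\le k}(w_j-w_{j+1})\,\sigma\sqrt j\le\sigma\sqrt k .$$

The first factor in (3.1) has mean $0$ and variance $\langle A^{-1}h,h\rangle\le\langle Hh,h\rangle$. By the Cauchy–Schwarz inequality, the contribution has absolute value at most $\sigma\sqrt k\,\langle Hh,h\rangle^{1/2}$. ∎

**Lemma 3.2.** $\operatorname{vrad}(K\cap-K\cap E\cap\sqrt kB)\ge c\sqrt k$.

**Proof.** Let $Q=\{x\in E:F(x)\le k\}$. This is a symmetric convex body contained in $\Omega\cap\sqrt kB$, and $F=k$ on its boundary. Put
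$$Q'=\{x\in\operatorname{int}Q:\langle\nabla F(x),x\rangle\le k\}.$$

Since $\nabla F(0)=0$, every $x\in Q'$ satisfies $\int_0^1\langle H(tx)x,x\rangle\,dt\le k$. Lemma 3.1 and the Cauchy–Schwarz inequality then give
$$\log\det H(x)-\log\det H(0)\le2\sigma k .$$
Moreover $H(0)=U^T(2\Sigma^{-1}+2I)U\preceq6I$. Thus $\det H\le(6e^{2\sigma})^k$ on $Q'$.

Now let $\theta$ be an interior point of $kQ^\circ$, so that $\langle\theta,x\rangle<k$ on $Q$. The function $F-\langle\theta,\cdot\rangle$ is positive on $\partial Q$ and vanishes at $0$. Its minimum over $Q$ is therefore attained at an interior point $x$. There $\nabla F(x)=\theta$, and so $x\in Q'$.

Hence $\nabla F(Q')$ contains the interior of $kQ^\circ$, and
$$\operatorname{vol}(kQ^\circ)\le\int_{Q'}\det H\le(6e^{2\sigma})^k\operatorname{vol}Q .$$
Together with (2.2), this gives $(\operatorname{vrad}Q)^2\ge ck$. ∎

We return to a nearly isotropic body $K$, whose mean need not be $0$. Put
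$$q(s)=1+s^2k .$$

**Definition.** $D(E)$ is the set of all $x\in E$ such that
$$|x|\le\sqrt k,\qquad\pm4x\in K,\qquad\Lambda(2sx)\le q(s)\ \text{ for all }s\in[-1,1].$$

This set is compact, symmetric and convex.

**Proposition 3.3.** *There is an absolute constant $c_0>0$, with $1/c_0$ an integer, such that $\operatorname{vrad}D(E)\ge c_0\sqrt k$ for every nearly isotropic $K$ and every $k$-dimensional subspace $E$.*

**Proof.** Consider the symmetric convex bodies
$$A_1=(K-b)\cap(b-K)\cap E\cap\sqrt kB,$$
$$A_2=\big\{x\in E:\|\langle x,X-b\rangle\|_p\le\sqrt{pk}\ \text{ for }1\le p\le k\big\}.$$
Lemma 3.2, applied to $K-b$, gives $\operatorname{vrad}A_1\ge c\sqrt k$. Further, $A_2=\sqrt k\,\Psi^\circ$, where $\Psi$ is the body of Theorem 2.3 for the orthogonal projection of $X-b$ onto $E$. That theorem and (2.2) give $\operatorname{vrad}A_2\ge c\sqrt k$. By (2.3),
$$|x|\le\sqrt2\,\|\langle x,X-b\rangle\|_2\le C\|\langle x,X-b\rangle\|_1,$$
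so $A_2\subseteq C\sqrt kB$.

The function $y\mapsto\operatorname{vol}(A_1\cap(y+A_2))$ on $E$ is even and log-concave, hence largest at $0$. Integrating it gives
$$\operatorname{vol}A_1\cdot\operatorname{vol}A_2\le\operatorname{vol}(A_1\cap A_2)\cdot\operatorname{vol}(A_1+A_2).$$
Since $A_1+A_2\subseteq C\sqrt kB$, we get $\operatorname{vrad}(A_1\cap A_2)\ge c\sqrt k$. It remains to show that $\tau(A_1\cap A_2)\subseteq D(E)$ for an absolute constant $\tau>0$.

Let $x\in A_1\cap A_2$. By (2.1), $\pm x/2\in K$. Using $|\langle x,b\rangle|\le\sqrt k/4$, and (2.3) when $p>k$, we find an absolute constant $C_1$ with
$$\|\langle x,X\rangle\|_p\le C_1\max\{\sqrt{pk},p\}\qquad(p\ge1).$$
Take $\tau=\min\{1/8,\,1/(4eC_1)\}$. Then $|\tau x|\le\sqrt k$ and $\pm4\tau x\in K$. For $|s|\le1$, the inequality $p!\ge(p/e)^p$ yields
$$\mathbb E\,e^{2s\tau\langle x,X\rangle}\le1+\sum_{p=1}^\infty2^{-p}\max\big\{(s^2k/p)^{p/2},1\big\}\le1+e^{s^2k/2}\le e^{q(s)} .$$
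Hence $\tau x\in D(E)$. ∎

## 4. Finding a long vector

Let $K$ be nearly isotropic. Let $E$ be a $k$-dimensional subspace, given as the orthogonal complement of rational vectors, and let $P_E$ be the orthogonal projection onto it.

By Proposition 3.3, the set $D(E)$ extends far in a constant fraction of all directions. We pick a direction at random, as Eldan and Singh [9] do in discrepancy minimization. We then approach a far point by the relaxation method for linear inequalities (cf. [18]). We cannot test membership in $D(E)$ exactly, but the factors $4$ and $2$ in its definition leave room for approximate tests.

Put
$$R=32n/c_0,\qquad\Gamma=(6n^2R^2)^{-1}\mathbb Z^n,\qquad S=\{\pm2^{-j}:0\le j\le\lceil\log_2k\rceil\}.$$

**One trial**

*Initialization.* Draw a rational vector $g$ with $|g|\le1$ that, except with probability $c_0/4$, lies within distance $c_0/4$ of a uniformly distributed unit vector of $E$. (Normalize and round an approximately Gaussian vector.) Set $y:=0$.

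*Iteration* (at most $2kR^2+1$ times). Let $x:=P_Ey$. If $|x|>2\sqrt k$, abandon the trial. Otherwise run the following tests until one of them produces a vector $a$.

1. If $\langle g,x\rangle<c_0\sqrt k/8$, let $a:=-(8/c_0)g$.
2. For $\xi=\pm1$, apply Theorem 2.1(c) to the point $2\xi x$ with $\eta=1/32$. If it returns a vector $u$, let $a:=32\xi u$.
3. For each $s\in S$, compute an estimate $z$ of $\nabla\Lambda(sx)$ by Theorem 2.1(b). If $s\langle z,x\rangle>4q(s)$, let $a:=sz$.

If no test produces a vector, output $y$. Otherwise replace $y$ by a point of $\Gamma$ nearest to $y-a/R^2$.

In the next two lemmas we assume that every estimate in test 3 has error at most $1/(4n)$.

**Lemma 4.1.** *Every vector $a$ produced by a test satisfies $|a|\le R$ and $\langle a,x-x^*\rangle\ge1$ for all $x^*\in D(E)$ with $\langle g,x^*\rangle\ge c_0\sqrt k/4$.*

**Proof.** In the three tests, $|a|$ is at most $8/c_0$, $32\sqrt n$ and $3n+1$, respectively. For test 1 we have $\langle a,x-x^*\rangle\ge\sqrt k\ge1$.

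For test 2, note that $K$ contains $4\xi x^*$ and $\frac14B$, and hence $2\xi x^*+\frac18B$. So the separating inequality applies to $w=2\xi x^*+\frac3{32}u/|u|$. Since $|u|\ge1$, it gives
$$2\xi\langle u,x-x^*\rangle\ge\tfrac3{32}|u|-\tfrac1{32}\ge\tfrac1{16},$$
as required.

For test 3, let $z_0=\nabla\Lambda(sx)$. By convexity,
$$q(s)\ge\Lambda(2sx^*)\ge\Lambda(sx)+s\langle z_0,2x^*-x\rangle .$$
By Jensen's inequality, $\Lambda(sx)\ge s\langle b,x\rangle\ge-|s|\sqrt k/2\ge-q(s)/4$. Also $|2x^*-x|\le4\sqrt k$, so replacing $z_0$ by $z$ costs at most $1/\sqrt n\le3/4$. Thus $s\langle z,2x^*-x\rangle\le2q(s)$, and
$$2\langle a,x-x^*\rangle=s\langle z,x\rangle-s\langle z,2x^*-x\rangle\ge2q(s)\ge2 .\qquad∎$$

**Lemma 4.2.** *If a trial outputs $y$, then $x=P_Ey$ satisfies*
$$|x|\ge c_0\sqrt k/8,\qquad\pm x\in K,\qquad\|\langle x,X\rangle\|_p\le C\big(\sqrt{pk}+p\big)\ \text{ for all }p\ge1.\tag{4.1}$$

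**Proof.** Test 1 gives the first inequality. Test 2 gives $\pm x\in\frac12K+\frac12\cdot\frac1{32}B\subseteq K$.

For $s\in S$, convexity, the equality $\Lambda(0)=0$ and test 3 give
$$\Lambda(sx)\le s\langle\nabla\Lambda(sx),x\rangle\le5q(s).$$
Let $Z=\langle x,X\rangle$ and $p\ge1$. Put $s_0=\min\{1,\sqrt{p/k}\}$, and choose $s\in S$ with $s_0/2<s\le s_0$. Then $q(s)\le2p$, so $\mathbb Ee^{s|Z|}\le2e^{10p}$. Since $|Z|^p\le(p/s)^pe^{s|Z|}$, we obtain
$$\|Z\|_p\le2e^{10}p/s\le4e^{10}\max\{p,\sqrt{pk}\}.\qquad∎$$

**Proposition 4.3.** *Let $K$ be nearly isotropic and $0<\delta<1/2$. In time polynomial in the sizes of $K$ and $E$ and in $\log(1/\delta)$, one can find, with probability at least $1-\delta$, a point $y\in\Gamma$ such that $|y|$ is bounded by a fixed polynomial in $n$ and $x=P_Ey$ satisfies (4.1).*

**Proof.** Call a trial *good* if some $x^*\in D(E)$ satisfies $\langle g,x^*\rangle\ge c_0\sqrt k/4$.

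On the unit sphere of $E$, the support function of $D(E)$ takes values in $[0,\sqrt k]$. By Urysohn's inequality (cf. [2]) and Proposition 3.3, its mean is at least $c_0\sqrt k$. It is therefore at least $c_0\sqrt k/2$ on a set of measure at least $c_0/2$. Allowing for the approximation in $g$, a trial is good with probability at least $c_0/4$.

Consider a good trial with accurate estimates, and fix $x^*$. Initially $|x-x^*|^2\le k$. An update replaces $x$ by $x-P_Ea/R^2+r$, where the rounding error satisfies $|r|\le1/(6nR^2)$. Since $x-x^*\in E$, Lemma 4.1 gives
$$|x-P_Ea/R^2-x^*|^2\le|x-x^*|^2-1/R^2 .$$
As long as $|x-x^*|^2\le k$, the error $r$ adds at most $2\sqrt k|r|+|r|^2\le1/(2R^2)$ to the squared distance.

By induction, each update lowers $|x-x^*|^2$ by at least $1/(2R^2)$. Hence $|x|\le2\sqrt k$ throughout, and the trial produces an output after at most $2kR^2$ updates.

Now run up to $\lceil(4/c_0)\log(2/\delta)\rceil$ trials with independent vectors $g$, and return the first output. With probability at least $1-\delta/2$, one of these vectors gives a good trial. Only polynomially many estimates are requested, so we can make all of them accurate with probability at least $1-\delta/2$. Lemma 4.2 then applies to the output. Finally, each update moves $y$ by at most $1$, so $|y|\le2nR^2+1$. ∎

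## 5. Rounding by a simplex

We shall apply Proposition 4.3 in successive orthogonal complements, as is done for subgaussian directions in [11, 16]. This produces orthogonal vectors $x_n,\dots,x_1$, where $x_k$ has length of order $\sqrt k$.

The coordinate functional belonging to $x_k$ then has size about $1/\sqrt k$ on $K$. For small $k$ this is far above the size $1/\sqrt n$ that we need. Its average over $k$, however, has the right order. The following lemma shows that only the average matters. The use of Haar functions for such averaging is in the spirit of the construction of bounded biorthogonal systems by Ovsepian and Pełczyński [19], which uses Olevskii's matrices.

**Lemma 5.1.** *Let $x_1,\dots,x_n$ be a basis of $\mathbb R^n$ with coordinate functionals $f_1,\dots,f_n$. Let $\alpha_1,\dots,\alpha_n>0$ with $\sum_k\alpha_k\le1$. Then there is a simplex $\Delta\subseteq\operatorname{conv}\{\pm x_1,\dots,\pm x_n\}$ with center of gravity $0$ such that*
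$$\Delta=\{y:\varphi_\ell(y)\ge-1\text{ for }\ell=0,\dots,n\},$$
*where*
$$\varphi_\ell=\sum_k\gamma_{\ell k}\frac{f_k}{\alpha_k}\qquad\text{and}\qquad\sum_k|\gamma_{\ell k}|\le900 .$$
*For rational data, $\Delta$ can be computed in polynomial time.*

**Proof.** Let $N=n+1$ and $J=\lceil\log_2N\rceil$. Build a binary tree whose nodes are subsets of $\{0,\dots,n\}$. The root, at depth $0$, is the whole set. A node with $m\ge2$ elements is split into two children with $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$ elements.

A node at depth $d$ has $\lfloor N/2^d\rfloor$ or $\lceil N/2^d\rceil$ elements. There are exactly $n$ inner nodes, all of depth at most $J-1$. For $d\le J-2$ there are $2^d$ nodes of depth $d$, and all of them are inner.

With an inner node we associate the vector $h\in\mathbb R^N$ that equals $m_2/m$ on its first child, $-m_1/m$ on its second child, and $0$ elsewhere. These $n$ vectors and the all-ones vector form an orthogonal basis of $\mathbb R^N$. At depth $d$ we have $m\ge N/2^{d+1}$, and hence
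$$\max_\ell|h(\ell)|\le1,\qquad|h|^2=\frac{m_1m_2}m\ge\frac{2m}9\ge\frac N{9\cdot2^d}.\tag{5.1}$$

Next we match the indices $k$ with the inner nodes. Let $d_k=\lceil\log_2(1/\alpha_k)\rceil$, so that $2^{-d_k}\le\alpha_k<2^{1-d_k}$. Call $k$ *heavy* if $d_k\le J-2$, and *light* otherwise. Light indices satisfy $\alpha_k<2^{2-J}$.

We place each heavy $k$ at a node of depth $d_k$, in such a way that these nodes are pairwise disjoint. This is Kraft's construction of prefix codes. Treat the heavy indices in order of increasing $d_k$. When $k$ is treated, the earlier indices $j$ block $\sum_j2^{d_k-d_j}<2^{d_k}$ nodes of depth $d_k$, so a free node remains. The light indices are then matched arbitrarily with the remaining inner nodes.

Let $d(k)$ be the depth of the node of $k$, and let $h_k$ be its vector. Put
$$t_k=\frac12\quad(k\text{ heavy}),\qquad t_k=\frac1{4(J-d(k))^2}\quad(k\text{ light}).$$
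For $\ell\in\{0,\dots,n\}$, let $I_\ell$ be the set of indices whose node contains $\ell$. It has at most one index at each depth, and at most one heavy index. Therefore
$$\sum_{k\in I_\ell}t_k\le\frac12+\frac{\pi^2}{24}<1,\qquad\sum_{k\in I_\ell}\frac{2^{d(k)}\alpha_k}{t_k}\le4+16\sum_{j\ge1}j^22^{-j}=100.\tag{5.2}$$

Define
$$v_\ell=\sum_kh_k(\ell)\,t_k\,x_k,\qquad\varphi_\ell=N\sum_k\frac{h_k(\ell)}{t_k|h_k|^2}\,f_k,\qquad\Delta=\operatorname{conv}\{v_0,\dots,v_n\}.$$
Only indices in $I_\ell$ contribute to these sums. By (5.1) and (5.2), $v_\ell\in\operatorname{conv}\{\pm x_k\}$. Since each $h_k$ has sum $0$, we have $\sum_\ell v_\ell=0$. The orthogonal basis property gives
$$\varphi_\ell(v_{\ell'})=N\sum_k\frac{h_k(\ell)h_k(\ell')}{|h_k|^2}=\begin{cases}N-1&\text{if }\ell=\ell',\\-1&\text{otherwise.}\end{cases}$$
So the $v_\ell$ are affinely independent, and the functions $(1+\varphi_\ell)/N$ are the barycentric coordinates of $\Delta$.

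Finally, $\gamma_{\ell k}=Nh_k(\ell)\alpha_k/(t_k|h_k|^2)$. By (5.1) and (5.2), $\sum_k|\gamma_{\ell k}|\le9\cdot100$. ∎

We can now state the algorithm.

**Simplex rounding algorithm**

*Input:* a convex body $K\subseteq\mathbb R^n$, given by a WMO with certificate, and $0<\delta<1/2$.

*Output:* a simplex with the properties in Theorem 1.2, with probability at least $1-\delta$.

1. Apply Theorem 2.1(a) with failure probability $\delta/2$. Call the affine map $T$, and replace $K$ by $T(K)$.
2. For $k=n,n-1,\dots,1$, let $E_k=\{y_{k+1},\dots,y_n\}^\perp$. Obtain $y_k$ from Proposition 4.3 for $E_k$, with failure probability $\delta/(2n)$. Put $x_k=P_{E_k}y_k$.
3. Construct $\Delta$ by Lemma 5.1, with
$$\alpha_k=\frac1{4\lceil\sqrt{nk}\,\rceil}+\frac1{2k\sum_{j\le n}1/j}.$$
4. Return $T^{-1}(\Delta)$.

**Proof of Theorem 1.2.** With probability at least $1-\delta$, steps 1 and 2 succeed. Assume that they do. The assertion is affinely invariant, so we work with the transformed body.

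Each $x_k$ is nonzero, so $\dim E_k=k$ by induction. For $j>k$, the vector $x_j$ lies in the span of $y_j,\dots,y_n$, which is orthogonal to $E_k$. Thus the $x_k$ form an orthogonal basis, and $f_k=\langle x_k,\cdot\rangle/|x_k|^2$.

Since $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, we have $\sum_k\alpha_k\le1$, and Lemma 5.1 applies. As $\pm x_k\in K$ for all $k$, it gives $\Delta\subseteq K$.

By (4.1) and the choice of $\alpha_k$, for every $p\ge1$,
$$\|f_k(X)\|_p\le C\Big(\sqrt{\frac pk}+\frac pk\Big)\le C'\alpha_k\big(\sqrt{np}+p\log n\big).$$
Lemma 5.1 and the triangle inequality give an absolute constant $C_2$ with
$$\|\varphi_\ell(X)\|_p\le C_2\big(\sqrt{np}+p\log n\big)\qquad(0\le\ell\le n,\ p\ge1).\tag{5.3}$$

Given $\varepsilon$, take $p=\log((n+1)/\varepsilon)$ and $\lambda=eC_2(\sqrt{np}+p\log n)$. A point $y$ lies outside $\lambda*\Delta=\lambda\Delta$ only if $\varphi_\ell(y)<-\lambda$ for some $\ell$. Markov's inequality yields
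$$\frac{\operatorname{vol}(K\setminus\lambda*\Delta)}{\operatorname{vol}K}\le\sum_{\ell=0}^n\frac{\|\varphi_\ell(X)\|_p^p}{\lambda^p}\le(n+1)e^{-p}=\varepsilon .$$
Since $p\le2\log(n/\varepsilon)$, this is the claimed bound. If $\varepsilon\ge\exp(-n/\log^2n)$, then $p\le Cn/\log^2n$, and so $p\log n\le C\sqrt{np}$.

It remains to check the sizes of the numbers. All $y_k$ lie in the same lattice $\Gamma$ and have length polynomial in $n$. Hence the matrices $P_{E_k}$, the vectors $x_k$ and the vertices of $\Delta$ have encoding length polynomial in $n$. The map $T$ has polynomial size, and a WMO for $T(K)$ is obtained from the one for $K$ by rescaling the error parameter. So every step takes polynomial time. A run that exceeds the resulting time bound because a subroutine has failed is stopped. ∎

**Remarks.** (i) The same simplex satisfies $K\subseteq(Cn\log n)*\Delta$. Indeed, let $|\varphi_\ell|$ attain its maximum $M$ over $K$ at $y$. Then $|\varphi_\ell|\ge M/2$ on $\frac34y+\frac14K$, a subset of $K$ of relative volume $4^{-n}$. Thus $M\le8\|\varphi_\ell(X)\|_n$, and (5.3) applies with $p=n$.

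(ii) We have not tried to minimize the degree of the polynomial time bound. One aim of [10] was to avoid the ellipsoid method. We impose no such restriction, and Theorem 2.1(c) as proved in [12] uses that method.

## 6. Lower bounds

In this section $X$ is uniformly distributed in $B$, and $X_1$ is its first coordinate.

**Proof of Theorem 1.3.** The simplex $\Delta=\operatorname{conv}\{v_0,\dots,v_n\}$ must be full-dimensional. Let $w_i$ be the gradient of its $i$th barycentric coordinate. For $i\ne j$ we have
$$\langle w_i,v_i-v_j\rangle=1,\qquad\langle w_i-w_j,v_i-v_j\rangle=2,\qquad|v_i-v_j|\le2 .$$
Therefore
$$|w_i|\ge\tfrac12,\qquad|w_i-w_j|\ge1.\tag{6.1}$$

The given translate of $\lambda\Delta$ has the form $\{x:\langle w_i,x\rangle\ge-r_i\text{ for all }i\}$, where $\sum_ir_i=\lambda$. All $r_i$ are positive, since otherwise half of $B$ would be missed. Put $\beta=3\lambda/(n+1)$ and $I=\{i:r_i\le\beta\}$. Then $|I|\ge2(n+1)/3$.

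*Claim 1. $n\beta^2\ge c\log n$.*

Let $\psi(x)=\max_{i\in I}|\langle w_i,x\rangle|$. By the symmetry of $B$, $\Pr(\psi(X)>\beta)\le2\varepsilon\le\frac12$.

Write $X=|X|\,G/|G|$, where $G$ is a standard Gaussian vector independent of $|X|$. The events $|X|<\frac14$ and $|G|>4\sqrt n$ each have probability at most $\frac1{16}$. So with $M=16\sqrt n\,\beta$,
$$\Pr(\psi(G)\le M)\ge\tfrac38 .$$

The one-dimensional Gaussian density bound now gives $|w_i|\le3M$ for $i\in I$. Thus $\psi$ is $3M$-Lipschitz, and $\operatorname{Var}\psi(G)\le9M^2$ by the Gaussian Poincaré inequality. Chebyshev's inequality yields $\mathbb E\psi(G)\le6M$. On the other hand, (6.1) and Sudakov's inequality (cf. [2]) give $\mathbb E\psi(G)\ge c\sqrt{\log|I|}$. This proves Claim 1.

*Claim 2. If $\beta\le\frac14$, then $\log(1/\varepsilon)\le8n\beta^2+C$.*

For $i\in I$, the whole halfspace $\langle w_i,x\rangle<-\beta$ is missed. By (6.1), $\Pr(X_1>2\beta)\le\varepsilon$. For $0\le u\le\frac34$, the density of $X_1$ at $u$ is at least
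$$c\sqrt n\,(1-u^2)^{(n-1)/2}\ge c\sqrt n\,e^{-nu^2}.$$
Integrating over $[2\beta,\,2\beta+1/(4\sqrt n)]$ gives $\varepsilon\ge c\,e^{-8n\beta^2}$. This proves Claim 2.

If $\beta>\frac14$, then $\lambda>n/12$. Otherwise the two claims give $\log(n/\varepsilon)\le Cn\beta^2$, that is, $\lambda\ge c\sqrt{n\log(n/\varepsilon)}$. ∎

The last proof combines Theorem 1.3 with an adversary argument of the kind used for volume computation by Bárány and Füredi [3].

**Proof of Theorem 1.4.** Run the algorithm on $K=B$, answering all queries exactly, and let $\Delta\subseteq B$ be its output. Put
$$\rho=\sqrt{\frac n{2\log(16m)}} .$$
It suffices to show that $\lambda\ge c\rho\sqrt{n\log n}$. If $\rho\le1$, this follows directly from Theorem 1.3. So assume $\rho>1$.

Let $u_1,u_2,\dots$ be the unit vectors in the directions of the nonzero query points, and set
$$K'=\{x\in\rho B:|\langle u_i,x\rangle|\le1\text{ for all }i\}.$$
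Then $B\subseteq K'\subseteq nB$, and a query point lies in $K'$ if and only if it lies in $B$. Hence the algorithm also returns $\Delta$ on input $K'$.

The standard bound $\Pr(|X_1|>t)\le2e^{-nt^2/2}$ shows that $K'$ misses at most a fraction $2me^{-n/(2\rho^2)}=\frac18$ of $\rho B$. So $\lambda*\Delta$ misses at most a quarter of $\rho B$. Equivalently, a translate of $(\lambda/\rho)\Delta$ misses at most a quarter of $B$. Theorem 1.3 gives $\lambda/\rho\ge c\sqrt{n\log n}$. ∎
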